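# How Many Products Does It Take to Learn a Bundle Menu? Small-to-Large Transfer in Mixed Bundle Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed bundle pricing can be solved exactly only for small catalogs, so recent methods train a neural network on small exact solutions and use it to select bundles in large catalogs. We determine how many products such a method must examine. The model has $m$ customer segments, bounded utilities, concave valuations, and customers who may combine bundles. First, for any fixed additive accuracy $\epsilon$, a random sub-catalog of $O(\log m)$ products suffices, whatever the size of the catalog. Cross-entropy training on its exact labels, followed by randomized rounding, produces $m$ priced bundles with near-optimal profit, even if the network predicts the labels poorly. Second, for square-root valuations the hidden constant is $\exp(\epsilon^{-\Theta(1)})$, and this is unavoidable. For every $\gamma<1$ and a suitable accuracy $1/\mathrm{polylog}(m)$, every policy that selects bundles product by product needs $m^{\gamma}$ training products, even if it proposes a very large candidate family and sets prices with full information. The proof embeds a locally decodable code in the customers' incentive constraints. Third, the exponential dependence disappears when valuations and costs are additive, and also when customers cannot combine bundles.

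## 1 Introduction

A firm that practices mixed bundling chooses which sets of products to offer and what to charge for them. Customers then select for themselves, and they may assemble a set from several cheaper offers. The formulation of Hanson and Martin (1990) captures both effects, but it has a price variable for each of the $2^n$ bundles.

Ding, Wu, Li and Wang (2025) propose a way around this obstacle. They solve small instances exactly, train a graph neural network (GNN) to predict which products each segment buys, and optimize prices over the predicted bundles in large instances. They prove that their network class can fit any finite set of suitably asymmetric instances of one fixed size. That theorem does not concern larger catalogs, and their experiments show that transfer eventually weakens. A guarantee is delicate because one underpriced bundle, or one cheap combination of bundles, can attract every segment.

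This paper studies three questions.

1. ***Transfer:*** *Does the exact solution of a small catalog determine a near-optimal menu for a large one, and does ordinary supervised training find it?*
2. ***Limits:*** *How must the training catalog grow with the number of segments and the desired accuracy?*
3. ***Structure:*** *Which features of the market make transfer difficult?*

On the first question, Theorem 1 shows that $O_\epsilon(\log m)$ random products suffice. The main step is that separately trained cross-entropy minimizers, averaged over network sizes, nearly preserve inclusions between their label sets. As a result, combining the learned bundles is not much more attractive than combining the original ones.

On the second question, Theorem 2 gives an information-theoretic lower bound for the square-root valuations used by Ding et al. The required information rises from $O(\log m)$ at constant accuracy to nearly $m$ at inverse-polylogarithmic accuracy. Additional computation and self-improvement on the inspected products do not help.

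On the third question, Theorem 3 and Remark 2 give bounds polynomial in $1/\epsilon$ when either concavity or bundle combination is absent. The exponential cost thus comes from their interaction.

Our results are theoretical, and the constants are far too large to guide practice directly. The positive result trains on products from the target market and uses a different architecture from that of Ding et al. It is a guarantee for their train-then-prune approach, not for their trained GNN.

## 2 Literature Review

Three lines of work are closest to ours.

**Bundle pricing.** Tractable alternatives to the Hanson–Martin model restrict the form of the menu (Chu et al. 2011; Ma and Simchi-Levi 2021). The model itself is the deterministic case of the buy-many mechanisms of Chawla et al. (2019). Chawla et al. (2020) bound the menu size and the revenue continuity of these mechanisms, with bounds that grow with the number of products. Work on sample complexity, such as Dughmi et al. (2014), samples *customers* for a fixed catalog, whereas we sample *products* for fixed customers. Our Lemma 1 adapts the discounting argument usually attributed to Nisan; see Hart and Nisan (2025).

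**Subsampling and size generalization.** Small random subinstances determine the value of dense constraint satisfaction problems (Alon et al. 2003) and suffice for learning in convex allocation problems (Devanur and Hayes 2009; Agrawal and Devanur 2015). Lemma 5 is a version of the Agrawal–Devanur method. With concave valuations, however, the pricing problem is not convex, and it has a constraint for every collection of offers. Le and Weber (2026) and Tahmasebi and Weber (2026) study size generalization for graph optimization values and for statistical prediction. We know of no earlier upper or lower bound on the number of products needed to learn a near-optimal mixed bundling menu.

**Calibration and coding.** Lemma 2(a) is a multiaccuracy statement in the sense of Hébert-Johnson et al. (2018). The idea that loss minimization yields such guarantees at most network sizes is due to Błasiok et al. (2023). We apply it across different label vectors to obtain the order preservation in Lemma 2(b). Our lower bound uses the standard local decoder of Reed–Muller codes (see Katz and Trevisan 2000 for local decoding). It runs the decoder from all starting positions at once, as in catalytic branching programs (Potechin 2017; Cook and Mertz 2024). Feldman (2016) earlier used codes to rule out uniform convergence in stochastic convex optimization.

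## 3 Problem Definition

There are $n$ products and $m\ge2$ segments with proportions $\alpha_k$. Product $j$ has features $z_j=(u_{1j},\dots,u_{mj},c_j)\in[0,1]^{m+1}$. The utility, value and cost of a bundle $S\subseteq[n]$ are

$$u_k(S)=\frac1n\sum_{j\in S}u_{kj},\qquad R_k(S)=f(u_k(S)),\qquad c(S)=c^s\,\mathbb 1\{S\ne\emptyset\}+\frac1n\sum_{j\in S}c_j .$$

Here $c^s\ge0$ is a serving cost, and $f:[0,1]\to[0,1]$ is continuous, nondecreasing and concave with $f(0)=0$. The features are otherwise arbitrary. This is the model of Ding et al. with a common serving cost (see Remark 1), normalized so that values are at most one. All errors are additive on this scale.

For bundles $B_k$, numbers $\pi_k$ and $C\subseteq[m]$, write $B_C=\bigcup_{k\in C}B_k$ and $\pi(C)=\sum_{k\in C}\pi_k$.

### 3.1 Mixed Bundling Benchmark

A *menu* posts a nonnegative price for each bundle in a family $\mathfrak B$. Each segment buys a collection of offers that maximizes the value of their union minus the sum of their prices. The seller bears the cost of the union, and ties favor the seller. Let $\Pi(\mathfrak B)$ be the best profit over all prices, and let $\mathrm{OPT}=\Pi(2^{[n]})$.

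The Hanson–Martin program $\Xi(\mathfrak B)$ instead lets each segment choose one bundle, and requires that no bundle cost more than a collection covering it. We have $\mathrm{OPT}=\Xi(2^{[n]})$. Indeed, under such prices nothing is gained by buying several offers. Conversely, given a menu, price every set at its cheapest cover, capped at $\max_kR_k([n])$. This is feasible and preserves all purchases.

### 3.2 Transfer Policies

A *sub-catalog* consists of $n_0$ independent uniform draws from the catalog. It is an instance of the same model with $n_0$ in place of $n$. Hats denote its quantities, and $\widehat{\mathbb E}$ denotes the average over its products.

**Definition 1.** A *transfer policy* knows $m,n,\alpha,f$ and $c^s$. It inspects the features of $n_0$ products, chosen at random or adaptively. Using unlimited computation and randomness, it then outputs $M$ rules $X:[n]\times[0,1]^{m+1}\to\{0,1\}$. Each rule defines a candidate bundle $\{j:X(j,z_j)=1\}$, and the candidates form a family $\mathfrak B$. The *budget* of the policy is $n_0+\log_2M$, and its *regret* is $\mathrm{OPT}-\Pi(\mathfrak B)$.

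The definition allows the final prices to be optimized with full knowledge of the catalog.

## 4 Learning-Based Strategy

Fix $\epsilon\le1/2$ and $\delta\le\epsilon^2$, both reciprocals of integers, with $f(\delta)\le\epsilon^2$. For $f(x)=\sqrt x$ we can take $\delta=\epsilon^4$. Put

$$r=\epsilon^{-2},\qquad \eta=\delta/(8r),\qquad T=\eta^{-2}.$$

### 4.1 Network Structure

A network is a sequence of gates $\varphi(wa+w'a')$. The arguments $a,a'$ are product features, the constant 1, or earlier gates. The weights lie in $\eta\mathbb Z\cap[-1,1]$. The activation $\varphi$ is the identity, the ReLU, or the sigmoid $\sigma$. Let $\mathcal G_t$ be the set of functions computed by networks with at most $6^t$ gates.

### 4.2 Training Process

For labels $q\in\{0,1\}^{n_0}$ on the sub-catalog, the cross-entropy loss of a logit $g$ is

$$\mathcal L_q(g)=\widehat{\mathbb E}\,[\log(1+e^{g})-qg].$$

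For $t=0,\dots,T-1$, choose any $g_{q,t}\in\mathcal G_t$ whose loss is within $\eta^2/4$ of the minimum over $\mathcal G_t$. The trained predictor is

$$P_q=\frac1T\sum_{t=0}^{T-1}\sigma(g_{q,t}).$$

### 4.3 Pruning-Based Inference Policy

**Algorithm 1 (Shared Cutoff Pruning).**

1. Take a menu for the sub-catalog. Let $S_k$ be the set that segment $k$ obtains and $\pi_k$ its payment.
2. For each $k$, train $P_k:=P_q$ with $q$ the indicator of $S_k$.
3. For each product $j$ of the full catalog, draw an independent uniform cutoff $\tau_j\in[0,1]$. Set $B_k=\{j:P_k(z_j)\ge\tau_j\}$, except that $B_k=\emptyset$ if $S_k=\emptyset$.
4. Offer $B_k$ at the price
$$p_k=(1-\epsilon)(\pi_k+2\epsilon^2)+\epsilon\,c(B_k).\tag{1}$$

The cutoff is shared across segments, which keeps unions of bundles small. It also has to be random. With one segment, $f(x)=\sqrt x$, $c^s=0$ and $u_{1j}=c_j=1$ for all $j$, selling a quarter of the catalog earns $1/4$. A fixed cutoff selects all products or none and earns zero.

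## 5 Theoretical Foundation

### 5.1 Transfer Result

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\beta\in(0,1)$ and*

$$n\ \ge\ n_0\ \ge\ \exp\!\big(C_0\,\epsilon^{-4}\delta^{-2}\big)\,\log(m/\beta).$$

*With probability at least $1-\beta$ over the sub-catalog and the cutoffs, both statements below hold.*

*(i) $|\widehat{\mathrm{OPT}}-\mathrm{OPT}|\le6\epsilon$.*

*(ii) For every menu in Step 1, the output of Algorithm 1 earns at least that menu's sub-catalog profit minus $6\epsilon$, however customers break ties. The same lower bound holds for $\Xi(\{\emptyset,B_1,\dots,B_m\})$.*

*In particular, training on exact labels gives profit at least $\mathrm{OPT}-12\epsilon$.*

The theorem assumes nothing about prediction accuracy. For fixed $\epsilon$, $\beta$ and $f$, the program that generates the labels has polynomially many bundles in $m$, independently of $n$. Part (ii) also covers inexact labels, such as those produced by an earlier round of pruning.

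### 5.2 Limits of Transfer

Neither factor in the sample size can be removed. We begin with the logarithm.

**Proposition 1.** *For $f(x)=\sqrt x$, zero costs and even $m$, there is a catalog with $\mathrm{OPT}=3/8$ such that $\mathbb E\,\widehat{\mathrm{OPT}}\le1/4+o(1)$ whenever $n_0\le\frac12\log_2m$.*

The dependence on accuracy is necessary for every transfer policy.

**Theorem 2.** *Let $f(x)=\sqrt x$, let all costs be zero, and fix an integer $K\ge3$. For infinitely many $m$, there is a distribution over catalogs with $n\le m^2$ products on which every transfer policy with budget at most $m^{1-2/K}$ has regret at least $(\log m)^{-22K}$, with probability $1-o(1)$.*

Take $K=3$ and $\epsilon=(\log m)^{-66}$. Regret below $\epsilon$ then requires a budget of $\exp(\epsilon^{-1/66}/3)$. Theorem 1 achieves regret $O(\epsilon)$ with budget $\exp(O(\epsilon^{-12}))\log m$. For square-root valuations, the best factor multiplying $\log m$ is therefore $\exp(\epsilon^{-\Theta(1)})$.

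Theorem 2 also applies to policies that receive arbitrary advice about the catalog, because each bit of advice at most doubles the list of possible rules. It does not apply to a network that exchanges unlimited information among all products at test time. It concerns the profit $\Pi(\mathfrak B)$ realized when customers can combine offers, which may be smaller than $\Xi(\mathfrak B)$.

**Remark 1.** A common serving cost is necessary for Theorem 1(i). Let $f(x)=x$ and $c_j=0$, and take two equal segments with serving costs 0 and 1. The first has utility $1/2$ for every product. The second has utility $1/2+1/(4n)$ for all products but one, for which it has utility 0. The grand bundle at price $1/2$ excludes the costly segment and earns $1/4$. In a sub-catalog that misses the exceptional product, any sale to the first segment also attracts the second, so profit is at most $1/(8n)$.

## 6 Extension: Polynomial Dependence on Accuracy

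**Theorem 3.** *Let $\epsilon,\delta$ be as in Section 4. In each case below there is a transfer policy with the stated parameters whose regret is at most $9\epsilon$ with probability at least $1-\beta$, provided $n\ge n_0$.*

*(i) If $f(x)=x$ and $c^s=0$, then $n_0=O(\epsilon^{-10}\log(m/\beta))$ and $M=O(m/\epsilon)$.*

*(ii) For every $f$, $n_0=O(\epsilon^{-2}\delta^{-2}\log(m/\beta))$ and $\log M=O(m\log(1/\delta))$.*

Part (ii) shows that Theorem 2 is nearly tight in $m$. At inverse-polylogarithmic accuracy, a budget of $O(m\log\log m)$ suffices for square-root valuations. Part (i) shows that additive markets need only $\mathrm{polylog}(m)$ products at the same accuracy.

**Remark 2.** Suppose customers may buy only one offer, and redefine OPT accordingly. The argument in Appendix A then involves only sets $C$ with $|C|\le1$, so Lemma 2(b) is not needed. We may replace $\mathcal G_t$ by the sums of at most $t$ features with coefficients $\pm\eta$, a class of size at most $(2m+3)^t$. The same argument gives profit at least $\mathrm{OPT}-12\epsilon$ with $n_0=\mathrm{poly}(1/\delta)\log(m/\beta)$.

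## 7 Conclusion

Exact labels for logarithmically many products determine a near-optimal menu for a catalog of any size, and cross-entropy training can extract that menu. High accuracy is much more expensive when valuations are concave and customers can combine offers. In that case, a policy that selects bundles product by product may need information nearly linear in the number of segments.

The gap between the exponents $1/66$ and $12$ remains open. We also do not know whether gradient descent attains the guarantee of Theorem 1, or whether a single network trained across markets can attain it.

# Appendix

## A Proof of Theorem 1

### A.1 Repairing Prices

**Lemma 1.** *Let $B_1,\dots,B_m$ be bundles, let $\pi_k\in[0,1]$, and let $a\ge0$. Suppose that for all $l$ and all $C\subseteq[m]$ with $|C|\le r$,*

$$R_l(B_C)-\pi(C)\le R_l(B_l)-\pi_l+a\epsilon^2.\tag{2}$$

*Then, at the prices (1) and under any tie-breaking, the profit from segment $l$ is at least $\pi_l-c(B_l)-(a+3)\epsilon$. The $\alpha$-weighted sum of these bounds is also a lower bound on $\Xi(\{\emptyset,B_1,\dots,B_m\})$.*

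*Proof.* Put $\tilde\pi_k=\pi_k+2\epsilon^2$ and $\gamma_k=\tilde\pi_k-c(B_k)$, so that $p_k=\tilde\pi_k-\epsilon\gamma_k$. The collection $C$ bought by segment $l$ satisfies

$$R_l(B_C)-p(C)\ge\max\{0,\ R_l(B_l)-p_l\}.\tag{3}$$

Since $p_k\ge\epsilon^2$ and $R_l\le1$, we have $|C|\le r$. By (2),

$$R_l(B_C)-\tilde\pi(C)\le R_l(B_l)-\tilde\pi_l+(a+2)\epsilon^2.$$

Subtracting this from (3) gives $\gamma(C)\ge\gamma_l-(a+2)\epsilon$. Costs are subadditive, so

$$p(C)-c(B_C)\ge(1-\epsilon)\gamma(C)\ge(1-\epsilon)\big(\pi_l-c(B_l)-(a+2)\epsilon\big)\ge\pi_l-c(B_l)-(a+3)\epsilon.$$

For $\Xi$, price each bundle in the family at its cheapest cover under $p$. If segment $l$ prefers the bundle $B$, whose cheapest cover is $C$, then $C$ satisfies (3) and $c(B)\le c(B_C)$. The same bound follows. Capping prices at $\max_kR_k([n])$ preserves these choices and the cover inequalities. ∎

Say that bundles $B_k$ in one catalog *imitate* bundles $S_k$ in another if, for all $l$ and $|C|\le r$,

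$$u_l(B_C)\le u_l(S_C)+\delta,\qquad u_l(B_l)\ge u_l(S_l)-\delta,\qquad c(B_l)\le c(S_l)+\delta,$$

where each quantity is computed in its own catalog.

Suppose $(S_k,\pi_k)$ are the purchases and payments under some menu. Segment $l$ could buy everything that the segments in $C$ buy, so these purchases satisfy (2) with $a=0$. By concavity, raising a utility by $\delta$ raises its value by at most $f(\delta)\le\epsilon^2$. An imitation therefore satisfies (2) with $a=2$. By Lemma 1, **an imitation priced by (1) loses at most $5\epsilon+\delta\le6\epsilon$.**

### A.2 Training Preserves Inclusions

**Lemma 2.** *On every sub-catalog:*

*(a) $|\widehat{\mathbb E}[(P_q-q)z^{(l)}]|\le2\eta$ for every label vector $q$ and every feature coordinate $z^{(l)}$;*

*(b) if $q\le q'$ coordinatewise, then $\widehat{\mathbb E}(P_q-P_{q'})^+\le2\eta$.*

*Proof.* Let $\Delta_t(q)=\mathcal L_q(g_{q,t})-\min_{\mathcal G_{t+1}}\mathcal L_q$. Losses are nonnegative, and the zero function lies in $\mathcal G_0$ and has loss $\log2$. Telescoping gives

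$$\frac1T\sum_{t<T}\Delta_t(q)\le\frac{\log2}T+\frac{\eta^2}4\le\eta^2.\tag{4}$$

The second derivative of $\log(1+e^g)$ is at most $1/4$. Hence, whenever $g_{q,t}+h\in\mathcal G_{t+1}$,

$$\widehat{\mathbb E}\big[(q-\sigma(g_{q,t}))h\big]\le\Delta_t(q)+\tfrac18\widehat{\mathbb E}h^2.\tag{5}$$

For (a), take $h=\pm\eta z^{(l)}$ in (5), average over $t$, and apply (4).

For (b), write $g=g_{q,t}$ and $g'=g_{q',t}$, and let $h_t=(\sigma(g)-\sigma(g'))^+$. Both $g-h_t$ and $g'+h_t$ can be computed with $2\cdot6^t+4\le6^{t+1}$ gates. Apply (5) to $q$ with $-h_t$ and to $q'$ with $h_t$, and add:

$$\widehat{\mathbb E}h_t^2+\widehat{\mathbb E}[(q'-q)h_t]\le\Delta_t(q)+\Delta_t(q')+\tfrac14\widehat{\mathbb E}h_t^2.$$

The second term on the left is nonnegative. By (4), the average of $\widehat{\mathbb E}h_t^2$ over $t$ is at most $\frac83\eta^2$. Since $(P_q-P_{q'})^+\le\frac1T\sum_th_t$, the Cauchy–Schwarz inequality gives (b). ∎

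### A.3 Completing the Proof

Fix a menu in Step 1 and a nonempty $C$ with $|C|\le r$. Let $q_C$ be the indicator of $S_C$. The predictor $P_{q_C}$ is used only in the analysis. Pointwise,

$$\max_{k\in C}P_k\le P_{q_C}+\sum_{k\in C}(P_k-P_{q_C})^+.$$

Lemma 2 therefore yields

$$\widehat{\mathbb E}\Big[u_l\max_{k\in C}P_k\Big]\le\hat u_l(S_C)+2(r+1)\eta\le\hat u_l(S_C)+\delta/2.\tag{6}$$

Let $\mathcal P$ consist of all averages of $T$ functions $\sigma(g)$ with $g\in\mathcal G_T$. It does not depend on the sample, and it contains every trained predictor. Each gate has at most $3(2/\eta+1)^2(m+2+6^T)^2$ descriptions, so

$$\log|\mathcal P|=O\big(T6^T(T+\log m)\big).$$

For a coordinate $z^{(l)}$ and a maximum $P$ of $r$ members of $\mathcal P$, consider

$$\widehat{\mathbb E}[z^{(l)}P],\qquad \frac1n\sum_jz_j^{(l)}P(z_j),\qquad \frac1n\sum_jz_j^{(l)}\mathbb 1\{P(z_j)\ge\tau_j\}.$$

By Hoeffding's inequality and $n\ge n_0$, two consecutive quantities differ by more than $\delta/4$ with probability at most $2e^{-n_0\delta^2/8}$. Take a union bound over the $(m+1)|\mathcal P|^r$ choices. Since $T=64\epsilon^{-4}\delta^{-2}$, the assumed $n_0$ makes the total failure probability at most $\beta/2$.

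Because the cutoffs are shared, $B_C\subseteq\{j:\max_{k\in C}P_k(z_j)\ge\tau_j\}$. On the good event, (6) gives the first imitation inequality. Lemma 2(a) gives the other two, since $B_l$ is empty whenever $S_l$ is. This proves (ii) for all menus simultaneously. In particular, $\mathrm{OPT}\ge\widehat{\mathrm{OPT}}-6\epsilon$.

For the reverse inequality, fix the optimal purchases in the full catalog and restrict them to the sampled products. By Hoeffding's inequality, the restrictions imitate the original purchases except with probability $2(m+1)m^re^{-2n_0\delta^2}\le\beta/2$. Hence $\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-6\epsilon$. ∎

## B Proof of Theorem 2

We first build a graph that decodes a hidden string. We then build a market in which a near-optimal menu must carry out the decoding for many products.

Throughout, $D$ is a large power of two, asymptotic notation refers to $D\to\infty$, and bits are added modulo 2.

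### B.1 The Decoding Graph

Let $Q=D^K$ and $V=\mathbb F_Q^D$. Let $I=G^D$, where $G\subset\mathbb F_Q$ has $Q/D$ elements, and put $N=|I|=|V|^{1-1/K}$. The hidden string $\theta\in\{0,1\}^I$ is uniformly random.

Interpolation gives a polynomial $g$ of total degree at most $Q-D\le Q-2$ with $g(i)=\theta_i$ on $I$. Fix an $\mathbb F_2$-linear map $\chi:\mathbb F_Q\to\mathbb F_2$ with $\chi(1)=1$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$, so

$$\sum_{\lambda\ne0}\chi\big(g(i+\lambda v)\big)=\theta_i\qquad(i\in I,\ v\in V).\tag{7}$$

The graph has layers $0,\dots,L$. Each layer has a node $(v,b)$ for every position $v\in V$ and bit $b$. Consecutive layers are joined by a step of one of two kinds.

- A *move step* in direction $\mathbf e\in V$ consists of the two matchings $(v,b)\to(v,b)$ and $(v,b)\to(v+\mathbf e,b)$. A *block* has one move step for each vector of an $\mathbb F_2$-basis of $V$. By choosing one matching in each step, a block can perform any translation.
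- A *read step* has a *switch* $w$ at each position $v$. For $\gamma\in\{0,1\}$, the switch has two edges of *type* $\gamma$, namely $(v,b)\to(v,b+\gamma)$ for $b=0,1$.

Each half of the graph has $Q-1$ read steps, indexed by $\lambda\in\mathbb F_Q\setminus\{0\}$, with a block before, between and after them. Thus $L=O(QD\log Q)=o(Q^2)$.

A *setting* $\omega$ assigns a type $\omega_w$ to every switch. The *active* edges are all move edges and the read edges of the assigned types. The number $d_a\le4$ of active edges at a node $a$ does not depend on $\omega$.

A *query* is a pair $j=(i,i')\in I^2$, with *label* $\ell_j=\theta_i+\theta_{i'}$. It selects one matching in each move step, so that a path starting at position $v$ is

- at $v+i/\lambda$ in read step $\lambda$ of the first half;
- at $v$ in the middle layer;
- at $v+i'/\lambda$ in read step $\lambda$ of the second half;
- at $v$ in the last layer.

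Put $o_e(j)=1$ if $e$ is a selected move edge or any read edge, and $o_e(j)=0$ otherwise. An edge is *open* for $j$ if it is active and $o_e(j)=1$.

The open edges form $2|V|$ disjoint paths covering all nodes. The path from $(v,b)$ passes through $(v,b+F(v,i))$ in the middle layer and ends at $(v,b+F(v,i)+F'(v,i'))$. The bits $F$ and $F'$ depend on $\omega$. The *honest* setting assigns $\chi(g(\lambda v))$ to the switch at $v$ in read step $\lambda$. By (7), it gives $F(v,i)=\theta_i$ and $F'(v,i')=\theta_{i'}$.

For a node $a=(v,b)$, define $t_a(j)=b$ in layer 0, $t_a(j)=b+\ell_j$ in layer $L$, and $t_a(j)=1$ in all other layers. The *energy* of an assignment of bits $x_a$ to the nodes is

$$E_j(\omega,x)=\sum_{aa'\text{ open}}|x_a-x_{a'}|+\sum_{a\text{ in layer }0\text{ or }L}|x_a-t_a(j)|.$$

Under the honest setting, giving every node the starting bit of its path yields zero energy.

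Inner nodes have two open edges, and boundary nodes have one. Exactly $2|V|$ boundary nodes have $t_a(j)=1$. Using $2\max(x,x')=x+x'+|x-x'|$ and $(2t-1)x=t-|x-t|$ for bits, we obtain

$$\sum_at_a(j)x_a-\sum_{aa'\text{ open}}\max(x_a,x_{a'})=|V|-\tfrac12E_j(\omega,x).\tag{8}$$

### B.2 The Market

Put $\kappa=Q^{-2}$, $h=\kappa^{-2}$ and $\rho=h^{-4}$. There is one segment for each node, edge and switch. Hence $m=\Theta(L|V|)$ and $\kappa m=o(|V|)$.

The products are the $N^2$ queries together with the points of the smallest vector space over $\mathbb F_{1/\rho}$ that has at least $N^2$ points. This space has at least $\rho N^2\ge2m$ hyperplanes through the origin. Assign distinct ones, called *keys*, as follows: $H_a$ to each node, $H_e$ to each edge, and $H_{w,0},H_{w,1}$ to each switch. The keys will keep segments away from offers meant for unrelated segments.

For a key $H$ and a function $t$ on queries, define the additive set functions

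$$\mu_H(S)=\frac{|S\cap H|}{|H|},\qquad \nu[t](S)=\frac1{N^2}\sum_{j\in S\cap I^2}t(j).$$

Distinct keys satisfy $\mu_H(H')=\rho$. Before normalization, segment $k$ has value $\sqrt{U_k(S)}$ and the following weight.

| Segment | Weight | Utility $U_k$ |
|---|---|---|
| node $a$ | $32-d_a$ | $\mu_{H_a}+\frac{\kappa}{16}\nu[t_a]$ |
| switch $w$ | $3h$ | $\mu_{H_{w,0}}+\mu_{H_{w,1}}$ |
| move edge $e=aa'$ | $1$ | $h^3\mu_{H_e}+8\mu_{H_a}+8\mu_{H_{a'}}+8\kappa\,\nu[o_e]$ |
| edge $e=aa'$ of switch $w$ and type $\gamma$ | $1$ | the same, plus $h^2\mu_{H_{w,\gamma}}$ |

We have $n\le2N^2/\rho\le m^2$ and $nU_k(\{j\})\le4h^7$. Setting $u_{kj}=nU_k(\{j\})/(4h^7)$ and normalizing the weights gives an instance of Section 3. This divides all profits by a fixed number that is at most $6h^{9/2}m$. We work in unnormalized units until the end.

The string $\theta$ affects only the features of queries, and it affects those of query $j$ only through $\ell_j$.

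Let $m_{\rm node}$, $m_{\rm sw}$ and $m_{\rm act}$ count nodes, switches and active edges. Define

$$\Pi_0=\sum_e\sqrt{U_e([n])}+(h+2)m_{\rm sw}+32m_{\rm node}-4m_{\rm act}+\kappa|V|.$$

Given bundles $B_a$ for the nodes, write $x_a(j)=\mathbb 1\{j\in B_a\}$ and

$$\xi_a=\nu[t_a](B_a),\qquad \zeta_e=\nu[o_e](B_a\cup B_{a'})\quad(e=aa').$$

Averaging (8) over the queries gives

$$\sum_a\xi_a-\sum_{e\text{ active}}\zeta_e=|V|-\tfrac12\mathbb E_jE_j(\omega,x(j)).\tag{9}$$

### B.3 Profit and Energy

**Lemma 3.** *For every $\theta$, some menu earns at least $\Pi_0-O(\kappa^2m)$.*

*Proof.* Use the honest setting and zero-energy assignments $x(j)$. Post the following *small offers*:

- $B_a=H_a\cup\{j:x_a(j)=1\}$ at price $p_a=\sqrt{1+\kappa\xi_a/16}$;
- $B_w=H_{w,1-\omega_w}$ at price $\sqrt{1+\rho}$.

Each price equals the value to the intended segment and is at least 1. Let $s_e$ be the largest surplus that edge $e$ can obtain from small offers. Also offer the support $B_e$ of $U_e$ at price $\sqrt{U_e([n])}-s_e$.

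Values are subadditive, so an offer worth at most its price can be deleted from any collection without lowering the surplus. Call a small offer *foreign* to a segment if its key does not appear in that segment's utility. A foreign offer has utility at most $\rho(h^3+h^2+16)+8\kappa<1$ and can be ignored.

For an active edge $e=aa'$, only $B_a$ and $B_{a'}$ are not foreign. Either one alone gives surplus $\sqrt8-1+O(\kappa)$, and together they give $2+O(\kappa)$. Their union has utility $16+8\kappa\zeta_e+O(\rho h^3)$, and $\rho h^3=\kappa^2$. Hence

$$s_e=4+\kappa\zeta_e-p_a-p_{a'}+O(\kappa^2).$$

For an inactive edge of switch $w$, the offer $B_w$ gives surplus $h-1+O(\kappa^2)$. Adding node offers raises the value by only $O(1/h)$, and omitting $B_w$ leaves surplus below 3. Hence $s_e=h-1+O(\kappa^2)$.

It follows that $B_e$ costs at least $h^{3/2}-O(h)$. Any other segment has utility at most $4\rho h^3+h^2+16+8\kappa$ for it, and so values it at $O(h)$. Every segment therefore maximizes its surplus by buying its own offer.

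A switch and its two inactive edges contribute $3h-2(h-1)+O(\kappa^2)=h+2+O(\kappa^2)$, apart from the terms $\sqrt{U_e([n])}$. Each $p_a$ appears with total coefficient $(32-d_a)+d_a=32$, and $32p_a=32+\kappa\xi_a+O(\kappa^2)$. Summing and applying (9) proves the lemma. ∎

**Lemma 4.** *Take any menu, and let $B_k$, $p_k$ and $s_k$ be the set obtained by segment $k$, its payment and its surplus. There is a setting $\omega$ for which the profit is at most*

$$\Pi_0-\frac\kappa2\,\mathbb E_jE_j(\omega,x(j))-32\sum_as_a+O(\kappa^2m).$$

*Proof.* For a switch $w$, let $r_+\ge r_-$ be the square roots of $\mu_{H_{w,0}}(B_w)$ and $\mu_{H_{w,1}}(B_w)$ in decreasing order. Let $\omega_w$ be the type corresponding to $r_-$. For a node $a$, let $y_a=\mu_{H_a}(B_a)$.

An active edge $e=aa'$ could buy everything that $a$ and $a'$ buy. Therefore

$$\bar s_e:=\sqrt{8y_a+8y_{a'}+8\kappa\zeta_e}-p_a-p_{a'}\le\min(s_e,5),$$

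and so $s_e\ge\bar s_e+(s_e-5)^+$. Also, $p_e\le\sqrt{U_e([n])}-s_e$ for every edge. The profit is thus at most

$$\sum_e\sqrt{U_e([n])}+\sum_w\Gamma_w+\Big[32\sum_ap_a-\sum_{e\text{ active}}\sqrt{8y_a+8y_{a'}+8\kappa\zeta_e}\Big],\tag{10}$$

where

$$\Gamma_w=3hp_w-\sum_{e\in w\text{ inactive}}s_e-\sum_{e\in w\text{ active}}(s_e-5)^+.$$

*Switch terms.* We have $p_w\le\sqrt{r_+^2+r_-^2}\le2$. By copying the purchase of $w$, its inactive edges obtain surplus at least $hr_+-p_w$, and its active edges obtain at least $hr_--2$. Hence

$$\Gamma_w\le(3h+2)\sqrt{r_+^2+r_-^2}-2hr_+-2(hr_--7)^+.$$

The right side increases in $r_+$ on $[r_-,1]$, because $3/\sqrt2>2$. So set $r_+=1$. For $r_-\le7/h$, it is at most $h+2+O(1/h)$. On $[7/h,1]$ it is convex in $r_-$, and at $r_-=1$ it equals $(3\sqrt2-4)h+O(1)\le h$. Thus $\Gamma_w\le h+2+O(\kappa^2)$.

*Node terms.* Since $p_a=\sqrt{y_a+\kappa\xi_a/16}-s_a$, the tangent bound for the square root at 1 gives

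$$32p_a\le32+\kappa\xi_a-16(1-y_a)-32s_a.$$

With $\bar y=(y_a+y_{a'})/2\le1$,

$$\sqrt{16\bar y+8\kappa\zeta_e}\ \ge\ \bar y\sqrt{16+8\kappa\zeta_e}\ \ge\ 4+\kappa\zeta_e-\kappa^2-5(1-\bar y).$$

Each node lies on at most four active edges. The total coefficient of $1-y_a$ in the bracket of (10) is therefore at most $-16+10<0$, and these terms can be dropped. Applying (9) finishes the proof. ∎

### B.4 Completing the Proof

The *agreement* of a rule is the fraction of queries $(i,i')$ whose membership bit in the rule's candidate equals $\theta_i$.

Fix a rule. Its decision on query $j$ depends only on $j$ and $\ell_j$. Complementing $\theta$ preserves all labels and turns agreement $A$ into $1-A$, so the expected agreement is $1/2$. Changing one bit of $\theta$ changes the agreement by at most $2/N$. By McDiarmid's inequality, the agreement lies outside $[1/4,3/4]$ with probability at most $2e^{-N/32}$.

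Now fix the policy's random bits. Each inspected product reveals at most one bit, so over all strings $\theta$ the policy can output at most $2^{n_0}M$ different rules. Since $m=|V|^{1+o(1)}$, the budget is $o(N)$. By a union bound, with probability $1-o(1)$ every candidate, and also the empty bundle, has agreement in $[1/4,3/4]$. Assume this event.

Take any prices for the candidates, and let $\omega$ be as in Lemma 4. For $v\in V$, let $a$ be the middle-layer node $(v,0)$. Let $\phi_v$ be the fraction of queries for which the two paths starting at position $v$ carry nonzero energy. Then $\mathbb E_jE_j\ge\sum_v\phi_v$. We claim that

$$\frac\kappa2\phi_v+32s_a\ge\frac\kappa{30}.\tag{11}$$

*Case 1: some candidate, or the empty bundle, differs from $B_a$ on at most one tenth of the queries.*

Whenever the two paths carry no energy,

$$F(v,i)+\theta_i=F'(v,i')+\theta_{i'}\qquad\text{and}\qquad x_a(j)=F(v,i).$$

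Choose $i'$ so that the paths carry energy for at most a $\phi_v$ fraction of the indices $i$. Then there is a constant bit $b$ with $F(v,i)=\theta_i+b$ for all but a $\phi_v$ fraction of $i$. Hence $x_a(j)=\theta_i+b$ on at least a $1-2\phi_v$ fraction of the queries. The bound on agreement forces $1-2\phi_v-\frac1{10}\le\frac34$. So $\phi_v\ge3/40$, which gives (11).

*Case 2: no such bundle exists.*

Segment $a$ then buys a nonempty collection. Since $t_a\equiv1$, every member $B$ of the collection satisfies $U_a(B_a\setminus B)>3\Lambda$, where $\Lambda=\kappa/480$.

The collection splits into two parts whose unions have utilities $Y_1,Y_2\ge\Lambda$. Indeed, if some member has utility at least $\Lambda$, take it as the first part. Otherwise, add members to the first part until its utility lies in $[\Lambda,2\Lambda)$.

The segment could buy either part alone, so $2s_a\ge\sqrt{Y_1}+\sqrt{Y_2}-p_a$. Also $s_a\le\sqrt{Y_1+Y_2}-p_a$. Subtracting,

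$$s_a\ge\sqrt{Y_1}+\sqrt{Y_2}-\sqrt{Y_1+Y_2}\ge(2-\sqrt2)\sqrt\Lambda,$$

which gives (11).

Sum (11) over $v$ and compare Lemmas 3 and 4. The unnormalized regret is at least $\kappa|V|/30-O(\kappa^2m)\ge\kappa|V|/40$. Since $\kappa m=o(|V|)$ and $\log m\ge D$, the normalized regret is at least

$$\frac{\kappa|V|}{240\,h^{9/2}m}\ \ge\ \kappa^{11}\ =\ D^{-22K}\ \ge\ (\log m)^{-22K}.\qquad∎$$

## C Remaining Proofs

### C.1 Proof of Proposition 1

Let the products be the points $j\in\{1,2,3,4\}^m$, and let $H_k=\{j:j_k=1\}$. The segments have equal proportions. Half of them are *low*, with utility $1/4$ for each product in $H_k$. The others are *high*, with utility 1. All other utilities are zero.

Offer each $H_k$ at its value to segment $k$, which is $1/4$ or $1/2$. Every other segment values it at $1/4$ or less. This menu extracts all value, so $\mathrm{OPT}=3/8$.

Given $n_0$, the sampled supports of the segments are independent and identically distributed subsets of $[n_0]$. Say that support $S$ has probability $p_S$. Pair low and high segments that have equal supports. By a variance bound and Cauchy–Schwarz, the expected number of unpaired segments is at most

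$$\sum_S\sqrt{mp_S}\le\sqrt{m2^{n_0}}=o(m).$$

Within a pair, the valuations are $R$ and $2R$. If the low segment pays $p\le R(B)$ for $B$, then the high segment has surplus at least $2R(B)-p$. Together they pay at most $2R([n_0])$. By Jensen's inequality, $\mathbb E\,R([n_0])\le1/4$ for each low segment, and the claim follows. ∎

### C.2 Proof of Theorem 3

**Lemma 5.** *Let $\psi_1,\dots,\psi_J$ be functions of a feature vector and an action from a compact set, continuous in the action and bounded in absolute value by $\Lambda$. Suppose some actions $a_j^*$ satisfy $\frac1n\sum_j\psi_i(z_j,a_j^*)\le0$ for all $i$. From $n_0\le n$ random products, one can construct a randomized rule $a_j=a(j,z_j)$ such that, with probability at least $1-\beta$,*

$$\max_i\frac1n\sum_j\psi_i(z_j,a_j)\le O\Big(\Lambda\sqrt{\log(2J/\beta)/n_0}\Big).$$

*Proof.* Run Hedge (Freund and Schapire 1997) on the $J$ functions. Its average gain over $n_0$ rounds is within $O(\Lambda\sqrt{\log(2J)/n_0})$ of that of the best function.

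In round $t$, let $\lambda^t$ be its distribution, and let $a^t(z)$ minimize $\sum_i\lambda_i^t\psi_i(z,a)$. The catalog average of this minimum is at most zero. The gains in round $t$ are $\psi_i(z,a^t(z))$, evaluated at the $t$-th sampled product.

Apply Azuma's inequality to the gain of Hedge and to each of the $J$ individual gains. This bounds $\frac1{n_0}\sum_t\frac1n\sum_j\psi_i(z_j,a^t(z_j))$ by the stated quantity for every $i$. Finally, set $a_j=a^{t_j}(z_j)$ for independent uniform indices $t_j$, and apply Hoeffding's inequality. ∎

In both parts, let $S_k$, $\pi_k$ and $s_k$ be the purchases, payments and surpluses of an optimal menu. The policy applies Lemma 5 to every guess in a finite list, using the same sample, and outputs all resulting bundles. The seller can remove unwanted candidates by pricing them above 1, so only the correct guess matters.

**(i)** Guess a multiple $v$ of $\epsilon$ in $(\mathrm{OPT}-\epsilon,\mathrm{OPT}]$. An action is a pair $(x,\varpi)\in\{0,1\}^m\times[0,1]^m$. The functions are

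$$u_l\max_{k\in C}x_k-\varpi(C)-u_lx_l+\varpi_l\quad(l\in[m],\ |C|\le r),\qquad v-\sum_k\alpha_k(\varpi_k-c\,x_k),$$

where an empty maximum is zero. The optimal purchases, with $\varpi=\pi$ for every product, satisfy the hypothesis of Lemma 5. Here $\Lambda=O(r)$ and $\log J=O(r\log m)$, so the stated $n_0$ gives error at most $\epsilon^2$.

The resulting bundles, together with the catalog averages of $\varpi$, satisfy (2) with $a=1$. By Lemma 1, the profit is at least $v-\epsilon^2-4\epsilon\ge\mathrm{OPT}-6\epsilon$.

**(ii)** For each segment $k$, guess the following:

- $\bar\pi_k$ and $\bar s_k$, which round $\pi_k$ and $s_k$ up to multiples of $\epsilon^2$;
- $\underline u_k$, which rounds $u_k(S_k)$ down to a multiple of $\delta$;
- $\bar c_k$, which rounds $\frac1n\sum_{j\in S_k}c_j$ up to a multiple of $\delta$;
- whether $S_k$ is empty.

There are $\delta^{-O(m)}$ guesses. An action is a vector $x\in\{0,1\}^m$ with $x_k=0$ whenever $S_k$ is guessed to be empty. For $l\in[m]$ and $|C|\le r$, the functions are

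$$u_l\max_{k\in C}x_k-\max\{y\in[0,1]:f(y)\le\bar s_l+\bar\pi(C)\},\qquad \underline u_l-u_lx_l,\qquad c\,x_l-\bar c_l.$$

The optimal purchases satisfy the hypothesis of Lemma 5 with $\Lambda=1$, and the stated $n_0$ gives error at most $\delta$. The resulting bundles therefore satisfy

$$R_l(B_C)-\bar\pi(C)\le s_l+2\epsilon^2,\qquad R_l(B_l)-\bar\pi_l\ge s_l-3\epsilon^2,\qquad c(B_l)\le c(S_l)+2\delta.$$

Lemma 1 with $a=5$ bounds the regret by $8\epsilon+2\delta\le9\epsilon$. ∎
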